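# James' theorem for ordering cones and super efficient solutions for set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed convex pointed cone in an arbitrary real Banach space. Consider the bounded closed convex sets on which every functional of the dual cone attains its infimum. We prove that all these sets are weakly $K$-compact if and only if every bounded increasing sequence converges weakly. For such cones, and for no others, every continuous convex increasing function attains its infimum on all these sets. The case $K=\{0\}$ is James' weak compactness theorem. We apply the result to set-valued problems with bounded image, under attainment, closedness and convexity assumptions on the image, or on the values when the feasible set is compact and the marginal functions are lower semicontinuous. This gives existence and stability of Pareto minimizers and, if $K$ has a bounded base, norm density of super minimal points, without weak compactness in the image space.

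**Keywords:** Set-valued maps; Marginal functions; James' theorem; Cone compactness; Set-valued optimization; Super minimizers

## 1 Introduction

A set-valued map $F$ with values in a Banach space $Y$, ordered by a cone $K$, is often studied through its marginal functions $f_{y^*}(x)=\inf\{y^*(y)\mid y\in F(x)\}$, where $y^*$ runs over the dual cone $K^+$. Oveisiha and Zafarani [17] used these functions to investigate $K$-preinvex maps and their super efficient solutions. They assume throughout that all these infima are attained. This is automatic for weakly compact values, and one may ask how much compactness the assumption itself contains. For an optimization problem, the question is what can be concluded when every weighted-sum problem has a solution.

The question matters because the density theorems of vector optimization rest on compactness in $Y$. Petschke [18] extended the theorem of Arrow, Barankin and Blackwell [2] to weakly compact convex sets and cones with a bounded base. Borwein and Zhuang [5] introduced super efficiency and proved its density under weak compactness assumptions; see also [9]. Daniilidis, De Bernardi and Miglierina [7] showed that weak compactness cannot be replaced by weak closedness and boundedness, and that norm density can fail without a bounded base.

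For $K=\{0\}$ the answer is James' theorem [10]: a bounded closed convex set on which every functional attains its infimum is weakly compact. Jouini, Schachermayer and Touzi [11] and Saint Raymond [20] gave versions for convex functions. Cascales, Orihuela and Pérez [6] and Orihuela [16] obtained weak compactness from attainment on certain open cones of functionals. Moors and White [15] proved a local version for convex functions on open subsets of a dual space, which is the closest result to ours when $K$ has a bounded base. In all these theorems the tested functionals form a set with interior points. A dual cone often has none, and the classical proof then breaks down, since its non-attaining functional is formed by subtracting a cluster point of a sequence.

Here, we determine exactly the cones for which James' theorem holds in ordered form. Attainment of all functionals of $K^+$ implies weak $K$-compactness of bounded closed convex sets if and only if bounded increasing sequences converge weakly (Theorem 3.3). No separability, normality or interiority is assumed. The proof first turns attainment into the existence of approximate common lower bounds in the bidual, and then turns these bounds into monotone sequences in $Y$. Section 2 fixes the notation and collects auxiliary facts. The characterization is proved in Section 3. Section 4 gives its consequences for Pareto minimizers, super minimizers and the $\psi$-super minimizers of [17].

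## 2 Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces and $K\subset Y$ be a closed convex pointed cone. We write $y_1\le y_2$ when $y_2-y_1\in K$, and the word *increasing* refers to this order. *Bounded* always means norm bounded. The dual cone
$$K^+:=\{y^*\in Y^*\mid y^*(k)\ge0,\ \forall k\in K\}$$
is weak$^*$ closed and separates the points of $Y$.

We regard $Y$ as a subspace of $Y^{**}$. For a bounded set $A\subset Y$, its weak$^*$ closure in $Y^{**}$ is denoted by $\widetilde A$. Define
$$\rho(z):=\sup\{z(y^*)\mid y^*\in K^+,\ \|y^*\|\le1\},\qquad z\in Y^{**}.$$
This function is nonnegative, sublinear and weak$^*$ l.s.c., and $\rho(y)=d(y,-K)$ for $y\in Y$. We extend the order to a preorder on $Y^{**}$ by writing $z_1\le z_2$ when $\rho(z_1-z_2)=0$.

A point $z$ of a set $D\subset Y^{**}$ is *minimal* if $z'\in D$ and $z'\le z$ imply $z\le z'$. If $D$ is weak$^*$ compact, then by Zorn's lemma there is a minimal point below each point of $D$.

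**Definition 2.1.** *The cone $K$ is called weakly fully regular if every bounded increasing sequence in $Y$ converges weakly.*

With norm convergence, this is the full regularity of Krasnosel'skii [12]. Order completeness conditions of this type were used for the existence of efficient points by Borwein [4]. Recall that $K$ is normal if and only if $Y^*=K^+-K^+$, and that a nonzero cone has a bounded base if and only if
$$e^*(k)\ge\|k\|\quad\text{for some } e^*\in Y^*\text{ and all }k\in K; \tag{2.1}$$
see [1]. Such an $e^*$ belongs to $\operatorname{int}K^+$.

**Remark 2.1.** The cone $K$ is weakly fully regular in each of the following cases.

(i) $Y$ is reflexive. Indeed, all weak cluster points of an increasing sequence agree on $K^+$.

(ii) (2.1) holds. The increments of a bounded increasing sequence are then absolutely summable.

(iii) $K$ is normal and $Y$ contains no copy of $c_0$. The increments then form a weakly unconditionally Cauchy series, which converges by the Bessaga–Pełczyński theorem [3].

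The following condition is the one imposed on the values of $F$ in [17].

**Condition J.** A nonempty set $A\subset Y$ satisfies Condition J if every $y^*\in K^+$ attains its infimum on $A$.

**Definition 2.2.** *Let $A\subset Y$ be nonempty and bounded.*

*(i) $A$ is weakly $K$-compact if for every $z\in\widetilde A$ there is $a\in A$ with $a\le z$.*

*(ii) $A$ is $K$-saturated if $\overline{\operatorname{co}}\,A\subset A+K$.*

Part (i) is the bidual form of the cone compactness of Luc [13] for the weak topology. For $K=\{0\}$ it is weak compactness. Part (ii) holds whenever $A$ or $A+K$ is closed and convex.

**Theorem 2.1.** [8] *Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space and $E$ be a nonempty convex set. If $L:D\times E\to\mathbb R$ is affine in each variable and continuous in the first one, then $\min_D\sup_EL=\sup_E\min_DL$.*

The next three lemmas are elementary.

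**Lemma 2.2.** *Let $C\subset Y$ be bounded and convex, $z\in\widetilde C$, $y\in Y$ and $\eta>0$. If $\rho(z-y)<\eta$, then $z$ is in the weak$^*$ closure of $\{c\in C\mid\rho(c-y)<\eta\}$. If $\rho(y-z)<\eta$, then $z$ is in the weak$^*$ closure of $\{c\in C\mid\rho(y-c)<\eta\}$.*

*Proof.* Let $\rho(z-y)<\eta$ and let $V$ be a convex weak$^*$ open neighborhood of $z$. Suppose that $C\cap V$ misses the open convex set
$$U:=\{c\in Y\mid\rho(c-y)<\eta\}=y-K+\eta\operatorname{int}B_Y.$$
Then some $y^*$ of norm one satisfies $\sup_Uy^*\le\inf_{C\cap V}y^*$. It follows that $y^*\in K^+$ and $y^*(y)+\eta\le z(y^*)$, a contradiction. For the second assertion, replace $K$ by $-K$. □

**Lemma 2.3.** *Let $K$ be weakly fully regular and $(y_n)$ be a bounded sequence in $Y$. If $\sum\rho(y_n-y_{n+1})<\infty$ or $\sum\rho(y_{n+1}-y_n)<\infty$, then $(y_n)$ converges weakly.*

*Proof.* In the first case, write $y_n-y_{n+1}=-k_n+r_n$ with $k_n\in K$ and $\sum\|r_n\|<\infty$. The sequence $y_n+\sum_{i<n}r_i$ is bounded and increasing, so it converges weakly, and hence so does $(y_n)$. In the second case, apply this to $(-y_n)$. □

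**Lemma 2.4.** *Every continuous convex increasing function $\varphi:Y\to\mathbb R$ attains its infimum on every weakly $K$-compact set $A$. In particular, $A$ satisfies Condition J.*

*Proof.* Let $z$ be a weak$^*$ cluster point of a minimizing sequence, and take $a\in A$ with $a\le z$. Suppose that $\varphi(a)>t>\inf_A\varphi$. The set $S:=\{\varphi\le t\}$ is nonempty, closed and convex, so $y^*(a)>\sup_Sy^*$ for some $y^*$. Since $S-K\subset S$, we have $y^*\in K^+$. But $\sup_Sy^*\ge z(y^*)$, which contradicts $a\le z$. □

## 3 Weakly $K$-compact sets

In this section, we characterize the cones for which Condition J implies weak $K$-compactness. The first two lemmas hold for every $K$.

We start with a one-sided double limit inequality. For $K=\{0\}$ and $h_n=-g_n$, it is the double limit condition established in the proof of James' theorem. We use the subsequence argument of Pryce [19] and the series construction of James [10] and Simons [21]. The difference is that a cluster point of a second, independent sequence is added rather than subtracted, so the construction stays in $K^+$.

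**Lemma 3.1.** *Let $A\subset Y$ be bounded and satisfy Condition J. Let $(a_j)$ be a sequence in $A$, let $(g_n)$ and $(h_n)$ be bounded sequences in $K^+$, and let $\alpha,\beta\in\mathbb R$. Suppose that*
$$\limsup_jg_n(a_j)\le\alpha\ \text{ for all }n,\qquad\limsup_nh_n(a_j)\le\beta\ \text{ for all }j.$$
*Then $\inf_n\inf_A(g_n+h_n)\le\alpha+\beta$.*

*Proof.* Suppose, to the contrary, that for some $\varepsilon>0$,
$$g_n+h_n\ge\alpha+\beta+2\varepsilon\quad\text{on }A,\ \text{ for all }n. \tag{3.1}$$
Let $Q$ be the norm closed convex hull of $\{g_n\}$. Choose a dense sequence $(q_k)$ in $Q$ in which each term is repeated infinitely often.

We first pass to a suitable subsequence. Put $N_0=\mathbb N$. Given an infinite set $N_{k-1}$, choose $b_k\in A$ at which the bounded function $q_k+\liminf_{n\in N_{k-1}}h_n$ is within $1/k$ of its infimum on $A$. Then choose an infinite set $N_k\subset N_{k-1}$ along which $h_n(b_k)$ converges to $\liminf_{n\in N_{k-1}}h_n(b_k)$.

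Let $N$ be an infinite set such that each $N\setminus N_k$ is finite. Put $\underline h:=\liminf_{n\in N}h_n$ and $\overline h:=\limsup_{n\in N}h_n$, pointwise on $A$. Then
$$\inf_A(q_k+\overline h)\le q_k(b_k)+\overline h(b_k)\le\inf_A(q_k+\underline h)+\frac1k.$$
By repetition, density and the boundedness of $A$,
$$w(g):=\inf_A(g+\overline h)=\inf_A(g+\underline h)\qquad\text{for all }g\in Q. \tag{3.2}$$
Moreover, $\limsup_jg(a_j)\le\alpha$ for $g\in Q$, and $\overline h(a_j)\le\beta$ for all $j$. Hence
$$w(g)\le\alpha+\beta\qquad\text{for all }g\in Q. \tag{3.3}$$

Now let $P_n\subset K^+\times K^+$ be the norm closed convex hull of $\{(g_m,h_m)\mid m\in N,\ m\ge n\}$. Choose $(g'_n,h'_n)\in P_n$ inductively so that, with $p_n:=\sum_{i<n}2^{-i}g'_i$,
$$w(p_n+2^{1-n}g'_n)\ge\sup_{(g,h)\in P_n}w(p_n+2^{1-n}g)-4^{-n}\varepsilon. \tag{3.4}$$
All arguments of $w$ here belong to $Q$. Set
$$(G_n,H_n):=\sum_{i\ge n}2^{n-1-i}(g'_i,h'_i)\in P_n.$$
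Then $G_1=p_n+2^{1-n}G_n$ and $G_{n+1}=2G_n-g'_n$.

Let $H$ be a weak$^*$ cluster point of $(H_n)$. We have $H\in K^+$ and $\underline h\le H\le\overline h$ on $A$. By (3.2), $\inf_A(g+H)=w(g)$ for all $g\in Q$.

By Condition J, the functional $G_1+H\in K^+$ attains its infimum at some $a\in A$. From (3.4), we get
$$(p_n+2^{1-n}g'_n+H)(a)\ge w(G_1)-4^{-n}\varepsilon=(p_n+2^{1-n}G_n+H)(a)-4^{-n}\varepsilon.$$
Thus $g'_n(a)\ge G_n(a)-2^{-n-1}\varepsilon$, that is, $G_{n+1}(a)\le G_n(a)+2^{-n-1}\varepsilon$. Therefore $G_n(a)\le G_1(a)+\varepsilon$ for all $n$. Since (3.1) extends to all pairs in $P_n$,
$$\alpha+\beta+2\varepsilon\le G_n(a)+H_n(a)\le G_1(a)+H_n(a)+\varepsilon.$$
Passing to the cluster point gives $\alpha+\beta+\varepsilon\le(G_1+H)(a)=w(G_1)$, which contradicts (3.3). □

The next lemma is the main step. It says that a point of the bidual has an approximate common lower bound with some member of any convex set that approximates it.

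**Lemma 3.2.** *Let $A\subset Y$ be bounded and convex and satisfy Condition J. Let $C\subset A$ be convex, $z\in\widetilde C$ and $\eta>0$. Then there are $c\in C$ and $z'\in\widetilde A$ such that*
$$\rho(z'-z)<\eta\qquad\text{and}\qquad\rho(z'-c)<\eta.$$

*Proof.* Suppose not, and put $E:=\{(g,h)\in K^+\times K^+\mid\|g\|+\|h\|\le1\}$. For all $z'\in\widetilde A$ and $c\in C$, we then have
$$\sup_{(g,h)\in E}\big[(z'-z)(g)+(z'-c)(h)\big]=\max\{\rho(z'-z),\rho(z'-c)\}\ge\eta.$$
Take any $a_1\in C$. Given $a_1,\dots,a_n\in C$, apply Theorem 2.1 with $D=\widetilde A\times\operatorname{co}\{a_1,\dots,a_n\}$. We obtain $(g_n,h_n)\in E$ such that
$$\inf_A(g_n+h_n)\ge z(g_n)+t_n+\frac\eta2,\qquad\text{where }t_n:=\max_{j\le n}h_n(a_j). \tag{3.5}$$
Since $z\in\widetilde C$, we can continue by choosing $a_{n+1}\in C$ with $|g_i(a_{n+1})-z(g_i)|<1/n$ for all $i\le n$.

The sequences $(z(g_n))$ and $(t_n)$ are bounded. Hence there are an infinite set $N$ and numbers $\alpha,\beta$ such that
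$$\alpha-\frac\eta8\le z(g_n)\le\alpha,\qquad\beta-\frac\eta8\le t_n\le\beta\qquad\text{for all }n\in N.$$
For $n\in N$, we have $\lim_jg_n(a_j)=z(g_n)\le\alpha$, and $h_n(a_j)\le\beta$ whenever $n\ge j$. Lemma 3.1 gives
$$\inf_{n\in N}\inf_A(g_n+h_n)\le\alpha+\beta.$$
By (3.5), the left side is at least $\alpha+\beta+\eta/4$, a contradiction. □

Now we present the main result.

**Theorem 3.3.** *(James' theorem for ordering cones) Let $K$ be a closed convex pointed cone in a Banach space $Y$. The following are equivalent.*

*(i) $K$ is weakly fully regular.*

*(ii) Every bounded closed convex set satisfying Condition J is weakly $K$-compact.*

*(iii) Every continuous convex increasing function $\varphi:Y\to\mathbb R$ attains its infimum on every bounded closed convex set satisfying Condition J.*

*Proof.* (i)⇒(ii). Let $A$ be such a set and $z\in\widetilde A$.

*Step 1.* We show that
$$\inf_{a\in A}\rho(a-z)=0. \tag{3.6}$$
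Suppose that $\rho(a-z)\ge3\delta>0$ for all $a\in A$. Put $\eta_k:=2^{-k}\delta$ and $z_0:=z$. For $k\ge1$, we construct $z_k\in\widetilde A$, $c_k\in A$ and $g_k\in K^+\cap B_{Y^*}$ such that

(a) $\rho(z_k-z_{k-1})<\eta_k$ and $\rho(z_k-c_k)<\eta_k$;

(b) if $k\ge2$, then $\rho(c_k-c_{k-1})<\eta_{k-1}$ and $g_i(c_k)<z(g_i)+\delta$ for all $i<k$;

(c) $g_k(c_i)>z(g_k)+2\delta$ for all $i\le k$.

Put $C_1:=A$. If $k\ge2$ and the earlier terms are chosen, put
$$C_k:=\{a\in A\mid\rho(a-c_{k-1})<\eta_{k-1},\ g_i(a)<z(g_i)+\delta\text{ for all }i<k\}.$$
This set is convex. By (a), $\rho(z_{k-1}-z)<\delta$, so $z_{k-1}$ satisfies the weak$^*$ open conditions $z_{k-1}(g_i)<z(g_i)+\delta$. Also $\rho(z_{k-1}-c_{k-1})<\eta_{k-1}$. Lemma 2.2 therefore shows that $z_{k-1}\in\widetilde C_k$, and this also holds for $k=1$.

Lemma 3.2 gives $c_k\in C_k$ and $z_k\in\widetilde A$ satisfying (a), and (b) holds by the definition of $C_k$. Since $\rho(\cdot-z)\ge3\delta$ on $\operatorname{co}\{c_1,\dots,c_k\}$, Theorem 2.1 gives $g_k$ satisfying (c). This completes the construction.

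By (b) and Lemma 2.3, $(c_k)$ converges weakly to some $c$, and $g_i(c)\le z(g_i)+\delta$ for all $i$. By Mazur's theorem, $c$ lies within distance $\delta$ of $\operatorname{co}\{c_1,\dots,c_k\}$ for some $k$. Then (c) gives $g_k(c)>z(g_k)+\delta$. This contradiction proves (3.6).

*Step 2.* Let $\bar z\le z$ be a minimal point of $\widetilde A$. By Step 1 applied to $\bar z$, the decreasing convex sets
$$D_n:=\{a\in A\mid\rho(a-\bar z)<2^{-n}\}$$
are nonempty. Take $z'\in\bigcap_n\widetilde D_n$. Lower semicontinuity of $\rho$ gives $z'\le\bar z$, and minimality gives $\bar z\le z'$. Hence $\rho(b-z')<2^{-n}$ for every $b\in D_n$.

Start with any $b_1\in D_1$. Given $b_n\in D_n$, the second part of Lemma 2.2, applied to $z'\in\widetilde D_{n+1}$, provides $b_{n+1}\in D_{n+1}$ with $\rho(b_n-b_{n+1})<2^{-n}$. By Lemma 2.3, $(b_n)$ converges weakly to some $b$. Since $A$ is closed and convex, $b\in A$. Finally, $\rho(b-\bar z)=0$, so $b\le\bar z\le z$.

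(ii)⇒(iii). This follows from Lemma 2.4.

(iii)⇒(i). Let $(s_n)$ be bounded and increasing but not weakly convergent. Put
$$\ell(y^*):=\lim_ny^*(s_n)=\sup_ny^*(s_n),\qquad y^*\in K^+.$$
All weak$^*$ cluster points of $(s_n)$ agree with $\ell$ on $K^+$, so at most one of them lies in $Y$. Hence some cluster point $z$ satisfies $d(z,Y)>\theta$ for some $\theta>0$.

For each finite-dimensional subspace of $Y$, there is $\xi\in B_{Y^*}$ which vanishes on it and satisfies $z(\xi)>\theta$. Passing inductively to a subsequence, we may therefore assume that there are $\xi_k\in B_{Y^*}$ with $\xi_k(s_n)=0$ for $n\le k$ and $\xi_k(s_n)>\theta$ for $n>k$. It follows that
$$\bigcap_m\overline{\operatorname{co}}\,\{s_n\mid n\ge m\}=\emptyset, \tag{3.7}$$
because a point $s$ of this intersection would satisfy both $\xi_k(s)\ge\theta$ for all $k$ and $\xi_k(s)\to0$.

Choose $u\in K$ and $u^*\in K^+$ with $u^*(u)=1$, and set $w_j:=s_j-u^*(s_j)u$. Let $(v_n)$ list the vectors $\pm w_j$, each infinitely often. Define
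$$\varepsilon_n:=\Big(\ell(u^*)-u^*(s_n)+\frac1n\Big)^{1/2},\qquad a_n:=s_n+\varepsilon_n^2u+\varepsilon_nv_n.$$
Then $\|a_n-s_n\|\to0$ and $u^*(a_n)=\ell(u^*)+1/n$.

By (3.7), the sequence $(s_n)$ does not lie on a line, so some $w_{j_0}$ is nonzero. Choose $y_0^*\in K^+$ with $y_0^*(w_{j_0})\ne0$, and then $\tau\in\mathbb R$ such that $b:=\ell(u^*)u+\tau w_{j_0}$ satisfies
$$y_0^*(b)>\ell(y_0^*). \tag{3.8}$$
Note that $u^*(b)=\ell(u^*)$. Put $A:=\overline{\operatorname{co}}\,\{b,a_1,a_2,\dots\}$.

To verify Condition J, let $y^*\in K^+$. If $y^*$ vanishes on every $w_j$, then $y^*=y^*(u)u^*$ on $A$, and its infimum is attained at $b$. Otherwise there is $\gamma>0$ such that $y^*(v_n)=-\gamma$ for infinitely many $n$. For large such $n$,
$$y^*(a_n)\le\ell(y^*)+\varepsilon_n\big(\varepsilon_ny^*(u)-\gamma\big)<\ell(y^*)=\lim_my^*(a_m).$$
So $y^*$ attains its infimum on $\{b,a_1,a_2,\dots\}$, and hence on $A$.

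Now consider
$$\varphi(y):=\sum_{m\ge1}2^{-m}\,d\big(y,\operatorname{co}\{a_n\mid n\ge m\}-K\big).$$
This function is nonnegative, Lipschitz, convex and increasing, and $\varphi(a_n)\to0$. By (iii), $\varphi(a)=0$ for some $a\in A$. Then
$$y^*(a)\le\ell(y^*)\qquad\text{for all }y^*\in K^+. \tag{3.9}$$
Write $a$ as the limit, as $k\to\infty$, of finite convex combinations $\lambda_0^kb+\sum_{n\ge1}\lambda_n^ka_n$, where $\lambda_0^k\to\lambda$. Applying (3.9) to $u^*$ gives $\sum_{n\ge1}\lambda_n^k/n\to0$. Thus $\lambda_n^k\to0$ for each $n\ge1$.

If $\lambda<1$, then, since $\|a_n-s_n\|\to0$, the point $(a-\lambda b)/(1-\lambda)$ belongs to the empty intersection (3.7). Hence $\lambda=1$ and $a=b$. Now (3.8) contradicts (3.9), which completes the proof. □

**Corollary 3.4.** *Let $K$ be weakly fully regular. A bounded $K$-saturated set $A$ is weakly $K$-compact if and only if it satisfies Condition J.*

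*Proof.* Condition J passes from $A$ to $\overline{\operatorname{co}}\,A$. Apply Theorem 3.3 to this set and use $\overline{\operatorname{co}}\,A\subset A+K$. The converse is Lemma 2.4. □

**Corollary 3.5.** *The statements of Theorem 3.3 hold for every closed convex normal cone in $Y$ if and only if $Y$ contains no copy of $c_0$. They hold for the positive cone of a Banach lattice if and only if the lattice contains no copy of $c_0$.*

*Proof.* Sufficiency is Remark 2.1(iii). Conversely, the positive cone of a copy of $c_0$ is normal, and the partial sums of its unit vectors are bounded and increasing but not weakly convergent. A Banach lattice containing a copy of $c_0$ contains a sublattice which is lattice isomorphic to $c_0$ [14], so the same sequence applies. □

**Remark 3.1.** For $K=\{0\}$, Theorem 3.3 is James' theorem. It also covers cones such as the positive cone of $\ell_2(\ell_1(\Gamma))$, with $\Gamma$ uncountable. There the space is neither reflexive nor separable, and $\operatorname{int}K^+=\emptyset$.

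## 4 Super efficient solutions

In this section, Theorem 3.3 takes the place of weak compactness in the image space. Let $F:X\rightrightarrows Y$ and $\emptyset\ne\Omega\subset\operatorname{dom}F$. We consider the problem
$$\text{minimize }F(x),\qquad\text{subject to }x\in\Omega. \tag{4.1}$$
As in [17], the marginal functions and minimum sets of $F$ are
$$f_{y^*}(x):=\inf_{y\in F(x)}y^*(y),\qquad M_{y^*}(x):=\{y\in F(x)\mid y^*(y)=f_{y^*}(x)\}.$$

For $A\subset Y$, let $\operatorname{Min}(A;K)$ be the set of $\bar y\in A$ with $A\cap(\bar y-K)=\{\bar y\}$. Following [5], a point $\bar y\in A$ is *super minimal*, written $\bar y\in SE(A;K)$, if $\operatorname{cl}[\operatorname{cone}(A-\bar y)]\cap(B_Y-K)$ is bounded. By homogeneity and continuity, this means that for some $M>0$,
$$\|y-\bar y\|\le M\,d(y-\bar y,-K)\qquad\text{for all }y\in A. \tag{4.2}$$
A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in\Omega$ is a *Pareto minimizer* of (4.1) if $\bar y\in\operatorname{Min}(F(\Omega);K)$, and a *super minimizer* if $\bar y\in SE(F(\Omega);K)$.

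We use either of the following assumptions.

**(H1)** $F(\Omega)$ is bounded. The set $\Omega$ is compact for some topology in which all $f_{y^*}$, $y^*\in K^+$, are l.s.c. on $\Omega$. For each $x\in\Omega$, the set $F(x)$ is $K$-saturated and $M_{y^*}(x)\ne\emptyset$ for all $y^*\in K^+$.

**(H2)** $F(\Omega)$ is bounded and $K$-saturated, and every $y^*\in K^+$ attains its infimum on $F(\Omega)$.

**Remark 4.1.** The standing assumptions of [17] are that $\operatorname{gr}F$ is closed and all $M_{y^*}(x)$ are nonempty. Under them, (H1) holds for every u.s.c. convex-valued map with bounded image on a compact set $\Omega$. No convexity in $x$ is needed. If $F$ is $K$-preinvex on an invex set $\Omega$, then $F(\Omega)+K$ is convex, so the saturation required in (H2) holds as soon as $F(\Omega)+K$ is closed.

**Proposition 4.1.** *Let $K$ be weakly fully regular and let (H1) or (H2) hold. Then $F(\Omega)$ is weakly $K$-compact.*

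*Proof.* Under (H2), this is Corollary 3.4. Assume (H1), and let $z$ be the weak$^*$ limit of a net $y_i\in F(x_i)$ with $x_i\in\Omega$. Passing to a subnet, we may suppose that $x_i\to x\in\Omega$. Then
$$z(y^*)\ge\liminf_if_{y^*}(x_i)\ge f_{y^*}(x)\qquad\text{for all }y^*\in K^+.$$
Put $C:=\overline{\operatorname{co}}\,F(x)$. By Theorem 2.1,
$$\min_{z'\in\widetilde C}\rho(z'-z)=\sup_{y^*\in K^+\cap B_{Y^*}}\big[f_{y^*}(x)-z(y^*)\big]=0.$$
So some $z'\in\widetilde C$ satisfies $z'\le z$. The set $C$ satisfies Condition J, and Theorem 3.3 gives $c\in C$ with $c\le z'$. Since $C\subset F(x)+K$, some $y\in F(x)$ satisfies $y\le c\le z$. □

**Theorem 4.2.** *Let $K$ be weakly fully regular and let (H1) or (H2) hold. Put $A:=F(\Omega)$.*

*(i) Every continuous convex increasing function $\varphi:Y\to\mathbb R$ attains its infimum on $A$, and $A\subset\operatorname{Min}(A;K)+K$.*

*(ii) Let $\bar y\in\operatorname{Min}(A;K)$, $y_n\in A$ and $d(y_n-\bar y,-K)\to0$. Then $y^*(y_n)\to y^*(\bar y)$ for all $y^*\in K^+$. Moreover, $y_n\to\bar y$ weakly if $K$ is normal, and in norm if $K$ has a bounded base.*

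*(iii) Suppose that $A+K$ is convex and that some $e^*\in Y^*$ is strictly positive on $K\setminus\{0\}$. Then every $\bar y\in\operatorname{Min}(A;K)$ is the limit, in the senses given in (ii), of a sequence of points that minimize strictly positive functionals on $A$.*

*(iv) Suppose that $A+K$ is convex. Then, for all $y_0^*\in K^+$ and $b\in Y$,*
$$\min\{y_0^*(y)\mid y\in A,\ y\le b\}=\sup_{y^*\in K^+}\Big[\inf_{x\in\Omega}f_{y_0^*+y^*}(x)-y^*(b)\Big],$$
*where the minimum over the empty set is $+\infty$.*

*Proof.* By Proposition 4.1, $A$ is weakly $K$-compact.

(i) The first assertion is Lemma 2.4. Given $y\in A$, take a minimal point $z\le y$ of $\widetilde A$, and then $a\in A$ with $a\le z$. If $a'\in A$ and $a'\le a$, minimality gives $a\le z\le a'$. Thus $a'=a$, and so $a\in\operatorname{Min}(A;K)$.

(ii) Every weak$^*$ cluster point $z$ of $(y_n)$ satisfies $z\le\bar y$. Choose $a\in A$ with $a\le z$. Then $a=\bar y$, so $z$ agrees with $\bar y$ on $K^+$. This proves the first assertion, and weak convergence when $Y^*=K^+-K^+$.

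If (2.1) holds, write $y_n-\bar y=-k_n+r_n$ with $k_n\in K$ and $\|r_n\|\to0$. Then $\|k_n\|\le e^*(k_n)\to0$.

(iii) We use a standard penalization; compare [5]. By (i), there is a minimizer $y_n\in A$ of
$$\varphi_n(y):=\rho(y-\bar y)+\frac1ne^*(y-\bar y). \tag{4.3}$$
Since $\varphi_n(y_n)\le\varphi_n(\bar y)=0$ and $A$ is bounded, $\rho(y_n-\bar y)\to0$. Thus (ii) applies.

The point $y_n$ also minimizes the continuous convex function $\varphi_n$ on the convex set $A+K$. Hence it minimizes on this set some subgradient of $\varphi_n$ at $y_n$. Every such subgradient has the form $g+e^*/n$ with $g\in K^+$, and is therefore strictly positive.

(iv) Put $C:=\operatorname{co}A$. By Theorem 2.1, the right side equals
$$\min\{z(y_0^*)\mid z\in\widetilde C,\ z\le b\}.$$
Since $C\subset A+K$, passing to a subnet shows that each $z\in\widetilde C$ lies above a point of $\widetilde A$, and hence above a point of $A$. As $y_0^*\in K^+$, the two minima coincide. □

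Part (iv) gives primal attainment and a zero duality gap without a Slater condition. The assumption on $K$ cannot be weakened in Theorem 4.2. Indeed, if it fails, the constant map whose value is the set constructed in Theorem 3.3 satisfies (H2) but violates (i).

We now turn to super efficiency. Let $\Delta(y,S):=d(y,S)-d(y,Y\setminus S)$ be the oriented distance function.

**Definition 4.1.** [17] *Let $\psi:[0,+\infty[\,\to\mathbb R$ be nondecreasing and vanish exactly at $0$. A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in\Omega$ is a local $\psi$-super minimizer of (4.1) if, for some $\alpha>0$ and some neighborhood $U$ of $\bar x$,*
$$\Delta(y-\bar y,-K)\ge\alpha\,\psi\big(d(y,F(\bar x))\big)\qquad\text{for all }y\in F(\Omega\cap U).$$
*If $U=X$, we omit the word local.*

**Theorem 4.3.** *Let $K$ have a bounded base and let (H1) or (H2) hold.*

*(i) Problem (4.1) has a super minimizer, and $SE(F(\Omega);K)$ is norm dense in $\operatorname{Min}(F(\Omega);K)$.*

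*(ii) Every Pareto minimizer of (4.1) is a $\psi$-super minimizer for some $\psi$.*

*Proof.* By Remark 2.1(ii), Theorem 4.2 applies. Put $A:=F(\Omega)$ and take $e^*$ as in (2.1).

(i) The set $\operatorname{Min}(A;K)$ is nonempty by Theorem 4.2(i). Let $\bar y$ belong to it, and let $y_n$ minimize the function (4.3) on $A$. As above, $\rho(y_n-\bar y)\to0$, so $\|y_n-\bar y\|\to0$ by Theorem 4.2(ii).

Fix $y\in A$ and put $v:=y-y_n$. Sublinearity of $\rho$ gives
$$0\le\varphi_n(y)-\varphi_n(y_n)\le\rho(v)+\frac1ne^*(v).$$
Hence, for every $k\in K$,
$$\|v\|\le\|v+k\|+e^*(k)\le(1+\|e^*\|)\|v+k\|+n\rho(v).$$
Taking the infimum over $k$ yields (4.2) at $y_n$ with $M=1+\|e^*\|+n$. Thus $y_n\in SE(A;K)$.

(ii) Let $(\bar x,\bar y)$ be a Pareto minimizer, and define
$$\psi(t):=\min\Big\{t,\ \inf\{\rho(y-\bar y)\mid y\in A,\ \|y-\bar y\|\ge t\}\Big\},$$
where $\inf\emptyset=+\infty$. This function is nondecreasing and $\psi(0)=0$. By Theorem 4.2(ii), $\psi(t)>0$ for $t>0$.

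For $y\in A$, the vector $y-\bar y$ is not an interior point of $-K$. Therefore
$$\Delta(y-\bar y,-K)=\rho(y-\bar y)\ge\psi(\|y-\bar y\|)\ge\psi\big(d(y,F(\bar x))\big).$$
This completes the proof. □

The last example shows that Theorem 4.3 reaches sets of minimal points which are not relatively weakly compact, and that attainment cannot be omitted.

**Example 4.1.** Let $Y=\ell_1$, with unit vectors $e_0,e_1,\dots$ and its positive cone $K$, which has a bounded base. Put $a_n:=e_n-e_0/n$ for $n\ge1$, and
$$A:=\Big\{\sum_{n\ge1}\lambda_na_n\ \Big|\ \lambda_n\ge0,\ \sum_{n\ge1}\lambda_n\le1\Big\}.$$
This set is bounded, closed and convex, but not weakly compact. The strictly positive functional $(1,1,\frac12,\frac13,\dots)$ vanishes on it. Hence $\operatorname{Min}(A;K)=A$ and $\operatorname{Min}(-A;K)=-A$.

For $y^*\in K^+$, we have $\liminf_ny^*(a_n)\ge0$. So $y^*$ attains its infimum on $A$ at $0$ or at some $a_n$. Theorem 4.3, applied to the constant map $F\equiv A$, shows that $SE(A;K)$ is dense in $A$.

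On $-A$, the functional $(1,1,1,\dots)$ does not attain its infimum. At a point $-\sum\lambda_na_n$ with $\sum\lambda_n<1$, every $-a_n$ is a feasible direction. Since $\|a_n\|>1$ and $d(-a_n,-K)=1/n$, inequality (4.2) fails there. Thus all super minimal points of $-A$ have norm at least $1$, and the minimal point $0$ is not in their closure.
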